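# A VARIATIONAL CHARACTERIZATION OF RÉNYI DIVERGENCE RATES BETWEEN DECOUPLED STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Anantharam expressed the Rényi divergence rate between two stationary finite state Markov chains as an extremum of relative entropy rates, and asked how far this extends to other stationary processes. We prove the formula, for every order $\alpha\neq0,1$ and on an arbitrary measurable alphabet, for processes that obey upper and lower decoupling bounds. Two blocks of length $n$ are allowed a gap of order $\ell(n)$ and an error factor $e^{\ell(n)}$, where $\ell$ is nondecreasing and $\sum_n\ell(n)/n^2<\infty$. All stationary hidden Markov processes with finitely many hidden states qualify.

The summability condition is sharp. Whenever it fails, there are two such processes on five letters which, taken in a suitable order, violate the formula at every $\alpha$, although the Rényi divergence rate exists. We also prove the formula, without decoupling, for reversible Markov chains on a standard Borel space. For $\alpha\notin(0,1)$ this last result assumes that the one-dimensional marginals have finite Rényi divergence.

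## 1 Introduction

A Rényi divergence between two probability distributions can be computed by optimizing a combination of two relative entropies over a third distribution. This was shown by Shayevitz [18] on finite sets, and in greater generality by van Erven and Harremoës [12] and Anantharam [1]. Theorem 2 of [1] gives the corresponding identity for rates, when both processes are stationary finite state Markov chains. That paper closes by proposing extensions to more general Markov processes. It also asks to what extent the identity survives for arbitrary stationary pairs whose Rényi divergence rate exists. These questions are the subject of this article.

The closest earlier results concern finite alphabets. For Gibbs measures the identity is an instance of the classical variational principle. For $0<\alpha<1$ and upper decoupled measures it belongs to the subadditive thermodynamic formalism of Cao, Feng and Huang [8]; see Benoist, Jakšić, Pautrat and Pillet [3], and the related formula of Barnfield, Grondin, Pozzoli and Raquépas [2, Lem. 3.7]. That method needs both measures to appear with nonnegative powers, which is not the case when $\alpha>1$ or $\alpha<0$.

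For those orders, Cuneo, Jakšić, Pillet and Shirikyan [10, Thm. 2.8] prove that the rate exists under a joint decoupling condition. They leave open whether the associated large deviation principle can be obtained by optimizing over stationary processes [10, Rem. 2.16]. Existence of the rate for a class of hidden Markov models is treated in [13].

Theorem 1 below gives the identity for all orders and all alphabets, under decoupling bounds with a summable modulus. Theorem 2 shows that no nonsummable modulus suffices. In particular, existence of the Rényi divergence rate does not imply the identity. Theorem 3 covers reversible Markov chains, however slowly they mix, subject to a finiteness condition on the marginals. We are not aware of these results in the literature.

Section 2 contains the definitions. Theorems 1 and 2 are stated in Section 3, and examples are discussed in Section 4. Theorem 1 is proved in Section 5. The counterexample is built in Section 6 and analyzed in Section 7. Reversible chains are treated in Section 8, and Section 9 lists what remains open. Some supporting proofs are in the appendices.

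## 2 Setup

Let $S$ be a measurable space. A *stationary process* is a sequence $\nu=(\nu_n)_{n\ge1}$ of probability measures on the spaces $S^n$ such that the first $n$ and the last $n$ coordinates under $\nu_{n+1}$ both have law $\nu_n$. The set of these is $\mathcal M$. All functions are measurable, and logarithms are natural. For $f$ on $S^n$ we write
$$\nu(f):=\int f\,d\nu_n,\qquad f^{[b]}(x):=f(x_{b+1},\dots,x_{b+n}),$$
and $\|f\|_{p,\nu}:=\nu(f^p)^{1/p}$ for $f\ge0$ and $p>0$.

Relative entropy satisfies the Donsker–Varadhan formula
$$D(\rho\|\sigma)=\sup_{u\text{ bounded}}\big(\rho(u)-\log\sigma(e^u)\big).\tag{1}$$

Let $\nu,\theta\in\mathcal M$, and let $\nu_n',\theta_n'$ be densities with respect to a common measure $\eta$. For $\alpha>0$, $\alpha\ne1$, put
$$Z_n(\alpha):=\int_{\{\nu'_n\theta'_n>0\}}(\nu_n')^\alpha(\theta_n')^{1-\alpha}d\eta,\qquad R_\alpha(\nu_n\|\theta_n):=\frac{\log Z_n(\alpha)}{\alpha(\alpha-1)},$$
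except that $Z_n(\alpha):=\infty$ if $\alpha>1$ and $\nu_n\not\ll\theta_n$. For $\alpha<0$ put $R_\alpha(\nu_n\|\theta_n):=R_{1-\alpha}(\theta_n\|\nu_n)$. This is the normalization of [1].

From [1, Thm. 1] we use the following. If $\alpha>0$, $\alpha\neq 1$, and $D(\rho\|\nu_n)<\infty$, then
$$\log Z_n(\alpha)\ge(\alpha-1)D(\rho\|\theta_n)-\alpha D(\rho\|\nu_n).\tag{2}$$
If $0<\alpha<1$ and $Z_n(\alpha)>0$, some $\rho$ gives equality.

The rates are the following limits in $[0,\infty]$, when they exist:
$$D(\mu\|\nu):=\lim_n\tfrac1nD(\mu_n\|\nu_n),\qquad R_\alpha(\nu\|\theta):=\lim_n\tfrac1nR_\alpha(\nu_n\|\theta_n).$$

A *modulus* is a nondecreasing sequence of positive integers $\ell(n)$. It is *summable* if $\sum_n\ell(n)/n^2<\infty$. We consider two decoupling conditions on $\nu$. Each is required for all $n$ and all bounded $f,\tilde f\ge0$ on $S^n$.

**(U)** For every $g\ge\ell(n)$,
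$$\nu(f\tilde f^{[n+g]})\le e^{\ell(n)}\|f\|_{p(n),\nu}\,\|\tilde f\|_{p(n),\nu}.$$

**(L)** For every $G\ge\ell(n)$ there is an integer $g\in[G,2G]$, which may depend on $f$, with
$$\nu(ff^{[n+g]})\ge e^{-\ell(n)}\|f\|^2_{1/p(n),\nu}.$$

Here $p(n):=1$, unless we speak of the *weak forms* of the conditions, in which $p(n):=1+\ell(n)/n$. The conditions persist when $\ell$ is increased, so two processes can always be given a common modulus.

Summability is the condition of de Bruijn and Erdős [6] for nearly subadditive sequences. It was used for large deviations by Bryc and Dembo [7]. The weak forms are modeled on hypermixing [9].

When $S$ is finite, we call $\nu$ *tempered* if there is $C$ such that, for every $n$, each word of length $n$ has probability $0$ or at least $e^{-Cn}$. The strong mixing coefficient $a_\nu(g)$ is the supremum of $|\nu(A\cap A')-\nu(A)\nu(A')|$ over events determined by two finite intervals with at least $g$ sites between them.

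## 3 Statement of the main results

**Theorem 1.** *Let $\ell$ be a summable modulus, and let $\nu,\theta\in\mathcal M$ satisfy (U). Then $D(\mu\|\nu)$ and $D(\mu\|\theta)$ exist for every $\mu\in\mathcal M$. In each of the following cases $R_\alpha(\nu\|\theta)$ exists as well.*

*If $\alpha>1$ and $\nu$ satisfies (L), then*
$$R_\alpha(\nu\|\theta)=\sup_{\{\mu\in\mathcal M\,:\,D(\mu\|\nu)<\infty\}}\Big(\frac1\alpha D(\mu\|\theta)-\frac1{\alpha-1}D(\mu\|\nu)\Big).\tag{3}$$

*If $0<\alpha<1$, then*
$$R_\alpha(\nu\|\theta)=\inf_{\mu\in\mathcal M}\Big(\frac1\alpha D(\mu\|\theta)-\frac1{\alpha-1}D(\mu\|\nu)\Big),\tag{4}$$
*and the infimum is attained.*

*If $\alpha<0$ and $\theta$ satisfies (L), then*
$$R_\alpha(\nu\|\theta)=\sup_{\{\mu\in\mathcal M\,:\,D(\mu\|\theta)<\infty\}}\Big(\frac1\alpha D(\mu\|\theta)-\frac1{\alpha-1}D(\mu\|\nu)\Big).\tag{5}$$

*Under the weak forms of (U) and (L) the same conclusions hold, except possibly at one order $\alpha>1$ and one order $\alpha<0$. These are the orders at which $\limsup_n\frac1nR_\alpha(\nu_n\|\theta_n)$ passes from finite to infinite.* $\Box$

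**Theorem 2.** *Let $S$ have five letters, including $0$ and $1$, and let $\gamma$ be the i.i.d. process that is uniform on $\{0,1\}$. Suppose we are given either*

*(a) a modulus $\ell$ that is not summable, or*

*(b) a nonincreasing sequence $a(g)\in(0,\frac12]$ with $\sum_g1/\log(1/a(g))=\infty$.*

*Then there is $\pi\in\mathcal M$, giving every word of length $n$ probability at least $e^{-33n}$, that satisfies (U) and (L) in case (a), satisfies $a_\pi\le a$ in case (b), and has the following properties. The rate $D(\mu\|\pi)$ exists whenever $D(\mu\|\gamma)<\infty$. For every $\alpha<1$, $\alpha\ne0$,*
$$R_\alpha(\pi\|\gamma)=\frac{9-\log2-\operatorname{sgn}\alpha}{1-\alpha},$$
*whereas the right side of (4) or (5), for $(\nu,\theta)=(\pi,\gamma)$, equals $\dfrac{9-\log2}{1-\alpha}$. Consequently (3) also fails, for $(\nu,\theta)=(\gamma,\pi)$ and every $\alpha>1$.* $\Box$

In Theorem 2, a process with $D(\mu\|\gamma)=\infty$ contributes $+\infty$ to (4), however $D(\mu\|\pi)\geq0$ is interpreted.

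## 4 Discussion

The following proposition, proved in Appendix B, indicates the scope of Theorem 1.

**Proposition 1.** *These stationary processes satisfy (U) and (L) with a summable modulus:*

1. *Finite state Markov chains, possibly reducible or periodic.*
2. *Markov chains on any space whose kernel $Q$ satisfies $c\,\nu_1\le Q^k(x,\cdot)\le C\nu_1$ for all $x$, for some $k$ and $c,C>0$.*
3. *Tempered finite alphabet processes with $a_\nu\le a$, where $a(g)\in(0,\frac12]$ is nonincreasing and $\sum_g1/\log(1/a(g))<\infty$.*

*The weak forms hold, with a summable modulus, for Gaussian sequences whose maximal correlation across a gap of $g$ sites is $O(g^{-\kappa})$ for some $\kappa>0$. All the conditions are preserved by memoryless channels.*

Thus (3)–(5) hold for any two stationary hidden Markov processes with finitely many hidden states and arbitrary output laws. This includes finite state Markov chains of any order.

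Suppose $\nu$ and $\theta$ are finite state Markov chains. The objective, multiplied by $\alpha(\alpha-1)$, is then the entropy rate of $\mu$ plus a function of $\mu_2$. Among processes with a given $\mu_2$ the Markov chain has the largest entropy rate, so we recover the formulas of [1, Thm. 2].

Item 3 and Theorem 2(b) give the following.

**Corollary 1.** *Fix $\alpha\neq0,1$ and a nonincreasing sequence $a(g)\in(0,\frac12]$. The variational formula of order $\alpha$ holds for all pairs of tempered finite alphabet processes with mixing coefficients at most $a$ if and only if $\sum_g1/\log(1/a(g))<\infty$.*

We will use several times the fact that, for any $K>0$ and any positive sequence $b_g$ bounded away from zero,
$$\sum_n\frac{\#\{g:b_g\le Kn\}}{n^2}<\infty\iff\sum_g\frac1{b_g}<\infty.\tag{6}$$
This follows by exchanging the order of summation.

## 5 Proof of Theorem 1

We treat the conditions and their weak forms together. Fix $n$, and put
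$$\delta=\delta_n:=2\sum_{m\ge n}\frac{\ell(m)}{m^2},\qquad\varepsilon=\varepsilon_n:=2\delta e^{2\delta}.$$
Both tend to zero as $n\to\infty$. Let $P:=1$, or $P:=e^\delta$ for the weak forms.

We place blocks of length $n$ by repeated doubling. Start from $n_0:=n$ and $B_0:=\{0\}$. Choose integer gaps $g_j\in[\ell(n_j),2\ell(n_j)]$, and set
$$n_{j+1}:=2n_j+g_j,\qquad B_{j+1}:=B_j\cup(B_j+n_j+g_j),\qquad B:=\bigcup_jB_j.$$
For $t\ge0$ and $N\ge n$, the blocks seen in a window of length $N$ are indexed by
$$C_{t,N}:=\{c\in\{0,\dots,N-n\}:t+c\in B\}.$$
Write $f^C:=\prod_{c\in C}f^{[c]}$. The next lemma is proved in Appendix A.

**Lemma 1.** *For every choice of gaps, $d:=\lim_j2^j/n_j$ exists and lies in $[e^{-\delta}/n,1/n]$. Let $f=e^u$, with $u$ bounded on $S^n$.*

*(a) If $\theta$ satisfies (U), then $\theta(f^C)\le e^{\varepsilon N}\|f\|_{P,\theta}^{|C|}$ for every $C=C_{t,N}$.*

*(b) As $t$ varies, $C_{t,N}$ takes $O(N^2)$ values.*

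*(c) If $\nu$ satisfies (L), the gaps can be chosen, depending on $f$, so that $\nu(f^{B_j})\ge e^{-\varepsilon n_j}\|f\|_{1/P,\nu}^{2^j}$ for all $j$.*

For a probability measure $\rho$ on $S^N$, let $\bar\rho_n$ be the average of its $N-n+1$ marginals on $n$ consecutive coordinates. We say that measures $\rho^k$ on $S^{N_k}$, with $N_k\to\infty$, *tend to* $\mu\in\mathcal M$ if $\bar\rho^k_n(u)\to\mu(u)$ for every $n$ and every bounded $u$ on $S^n$.

**Lemma 2.** *Let $\theta$ satisfy (U).*

*(a) $D(\mu\|\theta)$ exists for every $\mu\in\mathcal M$.*

*(b) If $\rho^k$ tends to $\mu$, then $D(\mu\|\theta)\le\liminf_kD(\rho^k\|\theta_{N_k})/N_k$.*

*(c) If $N_k\to\infty$ and $D(\rho^k\|\theta_{N_k})/N_k$ is bounded, a subsequence tends to some $\mu\in\mathcal M$.*

*Proof.* We average over windows, as in Shearer's inequality. Let $u$ be bounded on $S^n$ with $\theta(e^u)=1$. Formula (1) and Lemma 1(a), with $f=e^{u/P}$, give
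$$D(\rho\|\theta_N)\ge\frac1P\sum_{c\in C_{t,N}}\rho(u^{[c]})-\varepsilon N.$$
Average over $0\le t<n_j$ and let $j\to\infty$. Each $c\in\{0,\dots,N-n\}$ belongs to $C_{t,N}$ with limiting frequency $d$. Taking the supremum over $u$ yields
$$D(\rho\|\theta_N)\ge e^{-2\delta_n}\,\frac{N-n+1}{n}\,D(\bar\rho_n\|\theta_n)-\varepsilon_nN.\tag{7}$$

For (a), take $\rho=\mu_N$ and divide by $N$. Then take $\liminf_N$, followed by $\limsup_n$.

For (b), note from (1) that relative entropy is lower semicontinuous under convergence on bounded functions. Hence (7) gives
$$\liminf_k\frac{D(\rho^k\|\theta_{N_k})}{N_k}\ge e^{-2\delta_n}\frac{D(\mu_n\|\theta_n)}n-\varepsilon_n,$$
and we let $n\to\infty$.

For (c), inequality (7) bounds $D(\bar\rho_n^k\|\theta_n)$ in $k$, for each $n$. The densities $d\bar\rho^k_n/d\theta_n$ are therefore uniformly integrable. By the Dunford–Pettis theorem and a diagonal argument, along a subsequence they converge weakly in $L^1(\theta_n)$ for every $n$. Both $n$-dimensional marginals of $\bar\rho^k_{n+1}$ on consecutive coordinates are within $O(1/N_k)$ of $\bar\rho^k_n$ in total variation. So the limits form a stationary process. $\Box$

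We now prove the theorem. Formula (5) is (3) for the order $1-\alpha$ and the pair $(\theta,\nu)$, so assume $\alpha>0$. Put
$$J(\mu):=(\alpha-1)D(\mu\|\theta)-\alpha D(\mu\|\nu),\qquad V:=\sup\{J(\mu):D(\mu\|\nu)<\infty\},$$
and $\Lambda(\alpha):=\limsup_n\frac1n\log Z_n(\alpha)$. We must show that $\frac1n\log Z_n(\alpha)\to V$. Applying (2) to $\rho=\mu_n$ gives
$$\liminf_n\tfrac1n\log Z_n(\alpha)\ge V.\tag{8}$$
It therefore suffices to prove $V\ge\Lambda(\alpha)$.

**The case $0<\alpha<1$.** This is the usual construction of an equilibrium state, as in [3, 8], with Lemma 2 supplying compactness. If $\Lambda(\alpha)=-\infty$, then $J\equiv-\infty$ by (8) and we are done.

Otherwise choose $N_k$ along which $\Lambda(\alpha)$ is approached, and choose $\rho^k$ giving equality in (2). Both terms on the right of (2) are nonpositive, so both relative entropies are $O(N_k)$. By Lemma 2(c) a subsequence tends to some $\mu$. Lemma 2(b), applied to $\nu$ and to $\theta$, gives $J(\mu)\ge\Lambda(\alpha)$. This proves (4), with attainment.

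**The case $\alpha>1$.** Here we need a lower bound on $D(\mu\|\theta)$, which semicontinuity does not provide. We obtain it from a test function that locates the blocks.

Fix $n$ and a bounded $u$ on $S^n$, and put
$$c_\nu:=\log\|e^{(\alpha-1)u}\|_{1/P,\nu},\qquad c_\theta:=\log\|e^{\alpha u}\|_{P,\theta}.$$
Choose the gaps by Lemma 1(c) for $f=e^{(\alpha-1)u}$. Let $u_j:=\sum_{b\in B_j}u^{[b]}$, and let $\rho^j$ be the probability measure on $S^{n_j}$ whose $\nu_{n_j}$-density is proportional to $e^{(\alpha-1)u_j}$. Then
$$D(\rho^j\|\nu_{n_j})\le(\alpha-1)\rho^j(u_j)-2^jc_\nu+\varepsilon n_j.$$
Pass to a subsequence along which $\rho^j(u_j)/n_j$ converges, say to $A$, and $\rho^j$ tends to some $\mu$. By Lemma 2(b),
$$D(\mu\|\nu)\le(\alpha-1)A-dc_\nu+\varepsilon<\infty.\tag{9}$$

For $m\ge n$, define a bounded function on $S^m$ by
$$\Phi_m:=\max_t\sum_{c\in C_{t,m}}(\alpha u^{[c]}-c_\theta).$$
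Parts (a) and (b) of Lemma 1 give $\log\theta(e^{\Phi_m})\le\varepsilon m+O(\log m)$.

Every block indexed by $B_j$, apart from those within distance $m$ of an end of $[1,n_j]$, lies in exactly $m-n+1$ windows of length $m$. Therefore
$$\sum_{t=0}^{n_j-m}\Phi_m^{[t]}\ge(m-n+1)(\alpha u_j-2^jc_\theta)-O(m^2),$$
with an error bound independent of $j$. Integrate against $\rho^j$, divide by $n_j$, and pass to the limit. This gives $\mu(\Phi_m)\ge(m-n+1)(\alpha A-dc_\theta)$. Using $\Phi_m$ in (1) and letting $m\to\infty$, we obtain
$$D(\mu\|\theta)\ge\alpha A-dc_\theta-\varepsilon.\tag{10}$$

The unknown $A$ cancels when (9) and (10) are combined:
$$V\ge J(\mu)\ge d\,\big(\alpha c_\nu-(\alpha-1)c_\theta\big)-2\alpha\varepsilon.\tag{11}$$

We next optimize over $u$; this step is the Rényi–Donsker–Varadhan formula of [4]. Put
$$v:=e^{\alpha Pu},\qquad\tau:=\frac{\alpha-1}{\alpha P^2},\qquad\beta_n:=\frac1{1-\tau}\in(1,\alpha].$$
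Then
$$\alpha c_\nu-(\alpha-1)c_\theta=\alpha P\big[\log\nu(v^\tau)-\tau\log\theta(v)\big].$$
We claim that the supremum of the bracket is at least $\beta_n^{-1}\log Z_n(\beta_n)$, which is nonnegative.

If $\nu_n\ll\theta_n$, let $w:=\min(d\nu_n/d\theta_n,K)$ and $v:=w^{\beta_n}+\zeta$. Since $\tau\beta_n=\beta_n-1$, we have $\nu(v^\tau)\ge\theta(w^{\beta_n})$. Letting $\zeta\downarrow0$ and then $K\to\infty$ proves the claim. If instead $\theta_n(E)=0<\nu_n(E)$ for some $E$, then $v:=1_E+\zeta$ makes the bracket tend to $\infty$.

Whatever $u$ is, $d\ge e^{-\delta}/n$. Since $\alpha P\ge\beta_n$, (11) gives
$$V\ge e^{-\delta_n}\,\tfrac1n\log Z_n(\beta_n)-2\alpha\varepsilon_n.$$
If $P=1$, then $\beta_n=\alpha$, and $V\ge\Lambda(\alpha)$ follows.

For the weak forms, $\beta_n\to\alpha$. Each $\log Z_n$ is nonnegative, nondecreasing and convex on $(1,\infty)$, and so is $\Lambda$. Hence $V\ge\sup_{1<\beta<\alpha}\Lambda(\beta)$. This supremum equals $\Lambda(\alpha)$, except possibly when $\alpha=\inf\{\beta>1:\Lambda(\beta)=\infty\}$. Theorem 1 is proved. $\Box$

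**Remark 1.** In the decoupling conditions of [16, 10], the second block may be arbitrarily long and the errors need only be $o(n)$. Our proof also covers that setting, on any alphabet. Replace (U) and (L), respectively, by the upper and lower bound in
$$e^{-\ell(n)}\nu(f)\nu(\tilde f)\le\nu(f\tilde f^{[n+\ell(n)]})\le e^{\ell(n)}\nu(f)\nu(\tilde f),$$
where $\tilde f$ depends on any number of coordinates and $\ell(n)=o(n)$. Take $B$ to be the nonnegative multiples of $n+\ell(n)$, with $n_j=2^j(n+\ell(n))$, $B_j=B\cap[0,n_j)$, $P=1$ and $\delta=\varepsilon=\ell(n)/n$. Lemma 1 then follows by removing one block at a time, and the rest is unchanged.

## 6 A process with a prescribed mixing rate

Let $a$ be as in Theorem 2(b). We construct a process with $a_\pi\le a$ in which, at every large length, certain binary words are unusually likely and others unusually unlikely. These words change with the length, in such a way that no fixed stationary process keeps producing them.

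Appendix C provides nondecreasing integers $s(L)\ge0$ such that
$$s(L)=o(L),\qquad\sum_L\frac{s(L)}{L^2}=\infty,\qquad a(10s(L))\ge e^{-L/2}\ \text{ whenever }s(L)\ge1.\tag{12}$$
Fix $L_0\geq 2$ such that $20s(L)\le L$ and $3\sum_{i\ge L}ie^{-i}\le e^{-L/2}$ for all $L\ge L_0$.

**The exceptional words.** Metrize weak convergence on the stationary binary processes. For a binary word $v$, let $[v]$ be the law of $\cdots vvv\cdots$ with a uniformly random shift. Let $\gamma_t$ be i.i.d. binary with probability $\frac12+t$ for the letter $1$.

If $\mu$ is ergodic, then almost surely $[v]\to\mu$ as $r\to\infty$, uniformly over the subwords $v$ of length $r$ that cover site $0$. This follows from the ergodic theorem, applied in both directions of time.

For each $k\ge3$ take disjoint balls of radius at most $1/k$ around the five processes $\gamma_0$, $\gamma_{\pm1/k}$, $\gamma_{\pm1/(k+1)}$. Choose $r_k\ge k$ so that, under each of the five, with probability at least $1-1/k$ all subwords $v$ of length $r_k$ covering site $0$ have $[v]$ in the corresponding ball.

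For $v\in\{0,1\}^{r_k}$, put $\varphi_k(v):=\operatorname{sgn}t$ if $[v]$ is in the ball around one of these $\gamma_t$, and $\varphi_k(v):=0$ otherwise. For $x\in\{0,1\}^{\mathbb Z}$ and $j\geq4$, let $\psi_j^+(x)$ and $\psi_j^-(x)$ be the maximum and minimum of $\varphi_k(v)$, over $k\in\{j-1,j\}$ and over the subwords $v$ of $x$ of length $r_k$ covering site $0$. As $j\to\infty$,
$$\gamma_{1/j}(\psi_j^-)\to1,\qquad\gamma_{-1/j}(\psi_j^+)\to-1,\qquad\mu(\psi_j^\pm)\to0\ \text{ for every stationary binary }\mu.\tag{13}$$

The first two limits, and the third for $\mu=\gamma_0$, follow from the choice of $r_k$. For ergodic $\mu\ne\gamma_0$, almost surely $\psi_j^\pm=0$ for large $j$, because the balls shrink to $\gamma_0$. The ergodic decomposition and bounded convergence give the general case.

**Signed weights.** Let $S:=\{0,1,\langle\,,\rangle\,,\bullet\}$, and define a probability distribution $\lambda$ by
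$$\lambda(0)=\lambda(1)=e^{-10},\qquad\lambda(\langle)=\lambda(\rangle)=\tfrac14,\qquad\lambda(\bullet)=\tfrac12-2e^{-10}>\tfrac14.$$
Write $r=r_k$. Define a constant $Q_k$ and a probability distribution $\kappa_k$ on $\{0,1\}^r$ by
$$Q_k\kappa_k(v)=e^{-r(9-\varphi_k(v))}.$$
Then $Q_k\le(2e^{-8})^r$.

Let $g_k(m):=\lfloor s(m)/r\rfloor$. Given an integer $M_k\ge L_0$ with $g_k(M_k)\ge1$, put, for $m\ge0$,
$$\chi_k(m):=\max\Big(0,\;2-\sum_{M_k\le i<m}\frac{g_k(i)}{i(i+1)}\Big),\qquad t_k(m):=\tfrac1{16}Q_k^me^{-rm\chi_k(m)}.$$
A sum of this kind underlies the nearly subadditive sequences of Füredi and Ruzsa [14].

The series in (12) diverges, so there is a least $m_k$ with $\chi_k(m_k)=0$. Put $N_k:=m_kr_k$, and choose the $M_k$ successively so that $M_{k+1}>4N_k$.

Call $(k,m)$ *admissible* if $m\ge M_k$ and $mr_k\le2N_{k+1}$. For any $n$, the admissible pairs with $mr_k\in[n,2n]$ involve at most two values of $k$, and these are consecutive. Indeed, lengths for index $k$ are at most $2N_{k+1}$, while lengths for indices $k+2$ and higher exceed $4N_{k+1}$.

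For admissible $(k,m)$, take $m$ consecutive *units* of $r$ sites each. Group them into consecutive *cells*, each of at least $g_k(m)$ and fewer than $2g_k(m)$ units. Writing $|I|$ for the number of units in a cell $I$, define a signed measure on $S^{mr+2}$:
$$F_{k,m}:=t_k(m)\;\delta_{\langle}\otimes\bigotimes_{\text{cells }I}\Big(\kappa_k^{\otimes|I|}-\delta_{\rangle\,\bullet^{\,r|I|-2}\,\langle}\Big)\otimes\delta_{\rangle}.$$
Here $\delta_z$ is the point mass at the word $z$. Set $F_1:=\lambda$. For $L>1$, let $F_L$ be the sum of the at most two admissible $F_{k,m}$ with $mr_k+2=L$. Thus $F_L=0$ for $1<L<L_0$.

For $L\ge L_0$ we have two properties.

* **(F1)** The total variation norm of $F_L$ is at most $\frac18(4e^{-8})^{L-2}\le e^{-L}$.
* **(F2)** Summing $F_L$ over any $5s(L)$ consecutive coordinates gives zero.

Property (F2) holds because cells have fewer than $2s(L)$ sites. Such a set of coordinates therefore contains a whole cell, whose factor has total mass zero.

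Now define
$$\Xi_N:=\sum_{i\geq1}\ \sum_{L_1+\dots+L_i=N}F_{L_1}\otimes\dots\otimes F_{L_i},\qquad\Xi_0:=1.\tag{14}$$
By (F2), $\Xi_N$ has total mass one. We omit length subscripts when evaluating at a word.

**Positivity.** A *run* is a subword $\langle y\rangle$ with $y$ binary, possibly empty. Distinct runs in a word are disjoint. Give a run the weight
$$W(y):=\tfrac1{16}e^{-10|y|}+F(\langle y\rangle)=\tfrac1{16}e^{-10|y|}+\sum_{\substack{(k,m)\text{ admissible}\\ mr_k=|y|}}t_k(m)\,\kappa_k^{\otimes m}(y).\tag{15}$$
Let $\Xi^*(w)$ be the product of $W$ over the runs of $w$ and of $\lambda$ over its remaining letters. All these factors lie in $(0,1]$.

**Lemma 3.** *If $w$ has $l$ runs, then $2^{-l}\,\Xi^*(w)\le\Xi(w)\le2^l\,\Xi^*(w)$. In particular, $\Xi_N$ is a probability measure.*

*Proof.* Fix an admissible $(k,m)$ and drop the index $k$. For $0\le m'\le m$ and binary $y$ of length $m'r$,
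$$W(y)\ge t(m')\kappa^{\otimes m'}(y).$$
If $m'\ge M_k$, the right side is a term of (15). Otherwise $\chi(m')=2$, and the right side is at most $\frac1{16}e^{-10|y|}$.

A word $z$ in the support of $F_{k,m}$ consists of $i\ge1$ runs separated by possibly empty strings of $\bullet$. Suppose $i\ge2$, and let the runs contain $b_1,\dots,b_i$ units. Then $i-1$ cells carry the point mass. These cells contain $G:=m-\sum_qb_q\ge(i-1)g(m)$ units and $Gr-2(i-1)$ letters $\bullet$. Hence
$$\frac{|F_{k,m}(z)|}{\Xi^*(z)}\le\frac{t(m)\,4^{Gr-2(i-1)}}{\prod_qt(b_q)}\le(4^rQ)^G\exp\Big(r\sum_qb_q\big(\chi(b_q)-\chi(m)\big)\Big).$$
Each summand in the exponent is at most $g(m)$, since $g$ is nondecreasing and $\sum_{j\ge b}\frac1{j(j+1)}=\frac1b$ for $b\geq1$. Also $i\,g(m)\le2G$. The ratio is therefore at most $(8e^{-6})^{Gr}\le50^{1-i}$. Adding the at most two contributions gives
$$|F(z)|\le25^{1-i}\,\Xi^*(z).\tag{16}$$

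We finish with the induction familiar from polymer models and the Lovász local lemma [17]. Follow the ratio $\Xi/\Xi^*$ along the prefixes of $w$, splitting (14) according to its last factor.

If a prefix does not end with a run, that factor must be $F_1$, and the ratio does not change. So all prefixes containing exactly $l$ runs share a ratio $X_l$, with $X_0=1$.

At the end of the $l$-th run, the last factor is a single letter, that run, or a word containing $i\ge2$ runs. The first two possibilities together contribute $X_{l-1}$, by (15). Using (16),
$$|X_l-X_{l-1}|\le\sum_{i=2}^l25^{1-i}|X_{l-i}|.$$
If all earlier ratios $X_q/X_{q-1}$ lie in $[\frac12,2]$, the right side is at most $X_{l-1}\sum_{i\ge2}(2/25)^{i-1}<X_{l-1}/2$. This completes the induction. $\Box$

**Stationarity.** Take the marginal of $\Xi_N$ on an interval of $n$ sites. By (F2), a term of (14) contributes only if each factor of length $L>1$ has fewer than $5s(L)\le L/4$ sites on each side of the interval. Such a factor has $L<2n$, and it extends beyond the interval by at most $M:=\min(5s(2n),n)$ sites on each side.

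All more distant sites carry $\lambda$ and sum to one. The marginal is therefore the same whenever there are at least $M$ sites on both sides. It follows that
$$\pi_n(w):=\sum_{u,v\in S^M}\Xi(uwv)\tag{17}$$
defines a stationary process. By Lemma 3, $\pi_n(w)\ge(e^{-10}/2)^{3n}\ge e^{-33n}$.

**Mixing.** Let $A,A'$ be determined by intervals with a gap of $G\geq1$ sites between them. Place these far from the ends of $[1,N]$. Cut between sites $x$ and $x+1$, leaving at least $\lfloor G/2\rfloor$ sites of the gap on each side.

The terms of (14) with no factor crossing the cut sum to $\Xi_x\otimes\Xi_{N-x}$. The terms with a given crossing factor of length $L$ sum to a measure of the form $\Xi\otimes F_L\otimes\Xi$. Its norm is at most $e^{-L}$, by (F1) and Lemma 3, and the factor has fewer than $L$ possible positions.

A crossing factor either lies within the gap or covers $\lfloor G/2\rfloor$ consecutive sites of it. By (F2), it affects the probabilities of $A$, $A'$ and $A\cap A'$ only if $10s(L)>G$. Let $L_*$ be the least such $L\ge L_0$. Each of the three probabilities is then within $\sum_{L\ge L_*}Le^{-L}$ of its value under $\Xi_x\otimes\Xi_{N-x}$. Hence, by (12),
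$$|\pi(A\cap A')-\pi(A)\pi(A')|\le3\sum_{L\ge L_*}Le^{-L}\le e^{-L_*/2}\le a(10s(L_*))\le a(G).$$
Thus $a_\pi\le a$.

## 7 Proof of Theorem 2

Consider case (b), with $\pi$ as constructed above. Let $T$ denote the shift. For large $n$, choose $j=j(n)\to\infty$ so that every admissible pair with $mr_k\in[n,2n]$ has $k\in\{j-1,j\}$. We claim that, uniformly in $x\in\{0,1\}^{\mathbb Z}$,
$$\sum_{i=1}^n\psi_j^-(T^ix)-o(n)\le\log\pi_n(x_1\cdots x_n)+9n\le\sum_{i=1}^n\psi_j^+(T^ix)+o(n).\tag{18}$$

Let $w=x_1\cdots x_n$. For large $n$ we have $M=5s(2n)=o(n)$. Suppose $w$ is a subword of a binary word $y$ of length $mr_k\le n+2M$, with $(k,m)$ admissible. Then
$$\log\big(16\,t_k(m)\kappa_k^{\otimes m}(y)\big)=-(9+\chi_k(m))|y|+\sum_{\text{sites }i\text{ of }y}\varphi_k(\text{the unit containing }i).\tag{19}$$
We have $r_k\le s(M_k)\le s(2n)$. So all but $o(n)$ of these sites belong to units inside $w$. For each such site the summand lies between $\psi_j^-(T^ix)$ and $\psi_j^+(T^ix)$.

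For the upper bound in (18), note that (17) has $5^{2M}$ terms, each with at most $2M$ runs. If $w$ lies in a run $\langle y\rangle$ of $uwv$, then $\Xi^*(uwv)\le W(y)$. Otherwise $\Xi^*(uwv)\le e^{-10n}$. Lemma 3, (15) and (19) give the bound, since $\chi_k\ge0$ and $\psi_j^+\ge-1$.

For the lower bound, take $k$ with $N_k\le n<N_{k+1}$, and let $m:=\lceil n/r_k\rceil$. This pair is admissible and $\chi_k(m)=0$. Extend $w$ by zeros to a word $y$ of length $mr_k$. Keep only the term of (17) in which $uwv$ is $\langle y\rangle$ padded with $\bullet$'s. That term is at least $\frac12\,4^{-2M}W(y)$, and (19) completes the proof of (18).

The processes with $D(\mu\|\gamma)<\infty$ are exactly the binary ones. If $\mu$ is binary with entropy rate $h(\mu)$, then (13) and (18) give
$$D(\mu\|\pi)=9-h(\mu),\qquad D(\mu\|\gamma)=\log2-h(\mu).$$
For the pair $(\nu,\theta)=(\pi,\gamma)$, therefore,
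$$J(\mu)=h(\mu)-\log2+\alpha(\log2-9).$$
Its maximum is $\alpha(\log2-9)$. Dividing by $\alpha(\alpha-1)$ gives the stated value of the right side of (4) or (5).

On the other hand, for $\alpha<1$, $\alpha\ne0$,
$$\alpha(\alpha-1)R_\alpha(\pi_n\|\gamma_n)=(\alpha-1)n\log2+\log\sum_{w\in\{0,1\}^n}\pi_n(w)^\alpha.$$
By (18), the last logarithm is at most $n(\log2-9\alpha+|\alpha|+o(1))$. By Jensen's inequality it is at least $nh(\rho)+\alpha\rho(\log\pi_n)$, where $\rho:=\gamma_{(\operatorname{sgn}\alpha)/j}$. Since $h(\rho)\to\log2$, (13) and (18) show that the two bounds agree up to $o(n)$. Thus
$$\alpha(\alpha-1)R_\alpha(\pi\|\gamma)=\alpha(\log2-9)+|\alpha|,$$
as claimed. The assertion for $\alpha>1$ follows from $R_\alpha(\gamma\|\pi)=R_{1-\alpha}(\pi\|\gamma)$.

Finally, consider case (a). Let $K(g):=\#\{n:\ell(n)\le g\}$, which is finite, and put $a(g):=\frac12e^{-66K(g)}$. Since $\#\{g\ge1:K(g)+1\le n\}=\ell(n)-1$, (6) shows that $a$ satisfies (b). Construct $\pi$ for this $a$.

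For $g\ge\ell(n)$ we have $a_\pi(g)\le\frac12e^{-66n}$, while each word of length $n$ has probability at least $e^{-33n}$. So the joint probability of two such words at gap $g$ is between $\frac12$ and $\frac32$ times the product of their probabilities. This gives (U) and (L). $\Box$

## 8 The reversible Markov case

For Markov chains, reversibility can take the place of decoupling. The argument uses the variational description of the norm of a symmetric operator, in the spirit of Donsker and Varadhan [11].

**Theorem 3.** *Let $\nu,\theta$ be stationary reversible Markov chains on a standard Borel space, and let $\alpha\ne0,1$. If $\alpha\notin(0,1)$, assume $R_\alpha(\nu_1\|\theta_1)<\infty$. Then $R_\alpha(\nu\|\theta)$ exists, and the appropriate one of (3)–(5) holds with $\mathcal M$ replaced by the set of stationary reversible Markov chains.*

*Proof.* As before we may take $\alpha>0$. Relative entropy rates between stationary Markov chains exist by the chain rule. Define $V$ using reversible chains. Inequality (8) still holds, so we need only show $V\ge\Lambda(\alpha)$.

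If $\alpha>1$ and $\nu_2\not\ll\theta_2$, then $J(\nu)=\infty$. So for $\alpha>1$ we may assume $\nu_2\ll\theta_2$, which implies $\nu_n\ll\theta_n$ for all $n$.

Let $\sigma$ on $S$ and $K$ on $S^2$ be the measures given by the integrands of $Z_1(\alpha)$ and $Z_2(\alpha)$. Then $\sigma$ is finite and $K$ is symmetric. If $K=0$, then $\Lambda(\alpha)=-\infty$, so assume $K\neq0$.

Choose jointly measurable densities of the two transition kernels with respect to their average. The same power product of these densities defines a nonnegative kernel $H$ with
$$K(dx,dy)=\sigma(dx)H(x,dy),\qquad Z_n(\alpha)=\sigma(H^{n-1}1).$$
Let $\varrho$ be the supremum of $K(f\otimes f)/\sigma(f^2)$ over nonzero $f\ge0$ in $L^2(\sigma)$. By truncation and Fatou's lemma, it suffices to use $f$ with $\log f$ bounded.

If $\varrho<\infty$, then $H$ is a bounded self-adjoint operator on $L^2(\sigma)$ of norm $\varrho$, and $Z_n(\alpha)\le\sigma(S)\varrho^{n-1}$. In all cases, therefore, $\Lambda(\alpha)\le\log\varrho$.

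Fix $f$ with $\log f$ bounded. Let $E_b$ be the symmetric set of pairs $(x,y)$ at which the likelihood ratios $\nu_2'/\theta_2'$ at $(x,y)$, and $\nu_1'/\theta_1'$ at $x$ and at $y$, all lie in $[1/b,b]$. These sets increase to a set of full $K$-measure.

For large $b$, put $c_b:=K((f\otimes f)1_{E_b})$, and let $\mu$ be the reversible chain with $d\mu_2=c_b^{-1}(f\otimes f)1_{E_b}\,dK$. The measure $\mu_2$ has bounded densities with respect to $\nu_2$ and $\theta_2$. Hence $D(\mu\|\nu)=D(\mu_2\|\nu_2)-D(\mu_1\|\nu_1)$ is finite, and likewise for $\theta$. By Jensen's inequality,
$$J(\mu)=-\mu_2\Big(\log\frac{d\mu_2}{dK}\Big)+\mu_1\Big(\log\frac{d\mu_1}{d\sigma}\Big)=\log c_b+\mu_1\Big(\log\frac{d\mu_1/d\sigma}{f^2}\Big)\ge\log\frac{c_b}{\sigma(f^2)}.$$
Letting $b\to\infty$ and optimizing over $f$ gives $V\ge\log\varrho$. $\Box$

## 9 Concluding remarks

Theorems 1 and 2 determine exactly which moduli in (U) and (L) guarantee the variational characterization of the Rényi divergence rate. This is a statement about classes of processes. An individual pair can satisfy the characterization for other reasons, as in Theorem 3.

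We have not decided what happens at the two exceptional orders under the weak conditions, or when the suprema in (3) and (5) are attained. Theorem 1 applies to a continuous time process whose unit path segments satisfy its hypotheses, but the competing processes are then only required to be invariant under integer shifts. A version with invariance under all shifts would be of interest.

## Appendix A. Proof of Lemma 1

The intervals $[n_j,2n_j)$ are disjoint, and $\sum_{n_j\le m<2n_j}m^{-2}\ge1/(2n_j)$. Hence $\sum_j\ell(n_j)/n_j\le\delta$. Since
$$2n_j\le n_{j+1}\le2n_j\big(1+\ell(n_j)/n_j\big),$$
the sequence $2^j/n_j$ decreases, and $2^jn\le n_j\le2^jne^\delta$. This proves the assertion about $d$.

Put
$$P_j:=P\Big/\prod_{i<j}p(n_i)\ge1,\qquad E_0:=0,\qquad E_{j+1}:=2E_j+\ell(n_j).$$
Then $E_{j+1}=2^j\sum_{i\le j}2^{-i}\ell(n_i)\le2^jn\delta e^\delta$.

(a) Normalize $\|f\|_{P,\theta}=1$. Suppose that $\|f^C\|_{P_j,\theta}\le e^{E_j}$ for all $C\subseteq B_j$, which is true for $j=0$. Apply (U) to $P_{j+1}$-th powers. For $C',C''\subseteq B_j$ and $g\ge\ell(n_j)$ we obtain
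$$\big\|f^{C'}(f^{C''})^{[n_j+g]}\big\|_{P_{j+1},\theta}\le e^{E_{j+1}}.\tag{20}$$
Taking $g=g_j$ continues the induction, so (20) holds for every $j$.

Given $N$, take the least $j$ with $n_j\ge N$. Then $2^jn\le2N$. The set $B$ is a union of translates $b+B_j$, whose spans $[b+1,b+n_j]$ are separated by at least $\ell(n_j)$ sites. A window of length $N$ meets at most two spans. By (20) and stationarity, $\theta(f^{C_{t,N}})\le e^{E_{j+1}}\le e^{\varepsilon N}$.

(b) The set $C_{t,N}$ is determined by the positions, relative to the window, of the spans it meets. There are at most $(N+n_j)^2$ possibilities, and $n_j\le2e^\delta N$.

(c) Normalize $\|f\|_{1/P,\nu}=1$. Choose $g_j$ by applying (L) to $(f^{B_j})^{1/P_{j+1}}$, with $G=\ell(n_j)$. This gives
$$\|f^{B_{j+1}}\|_{1/P_{j+1},\nu}\ge e^{-P\ell(n_j)}\|f^{B_j}\|^2_{1/P_j,\nu}.$$
Thus $\nu(f^{B_j})\ge\|f^{B_j}\|_{1/P_j,\nu}\ge e^{-PE_j}\ge e^{-\varepsilon n_j}$. $\Box$

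## Appendix B. Proof of Proposition 1

For a Markov chain $(X_i)$ with kernel $Q$,
$$\nu(f\tilde f^{[n+g]})=\iint E[f\mid X_n=x]\;E[\tilde f\mid X_1=y]\;\nu_1(dx)\,Q^{g+1}(x,dy).$$
The bounds in item 2 pass to all higher powers of $Q$, so a constant modulus works there.

For item 1, restrict to the $q$ states of positive probability. These split into closed irreducible classes. The bound $Q^{g+1}(x,y)\le\nu_1(y)/\min\nu_1$ gives (U).

There is $c>0$ with $\sum_{i=1}^qQ^i(x,y)\ge c\,\nu_1(y)$ whenever $x,y$ are in the same class. This remains true after multiplying on the left by $Q^G$. Hence
$$\sum_{g=G}^{G+q-1}\nu(ff^{[n+g]})\ge c\sum_{\text{classes }C}\nu(f1_{\{x_1\in C\}})^2\ge\frac cq\,\nu(f)^2.$$
This gives (L) with a sufficiently large constant modulus.

For item 3, let $C$ be the constant in the definition of a tempered process, and put
$$\ell(n):=1+\#\{g:\log(1/a(g))\le(2C+1)n\}.$$
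This is summable by (6). For $g\ge\ell(n)$ we have $a(g)\le\frac12e^{-2Cn}$. So the joint probability of two words of length $n$ at gap $g$ is between $\frac12$ and $\frac32$ times the product of their probabilities. This also holds when one of the words has probability zero.

For jointly Gaussian vectors $X,Y$ with maximal correlation at most $r<1$, the inequalities of Nelson [15] and Borell [5] state that, for $f,\tilde f\geq0$,
$$\|f(X)\|_{1-r}\|\tilde f(Y)\|_{1-r}\le E[f(X)\tilde f(Y)]\le\|f(X)\|_{1+r}\|\tilde f(Y)\|_{1+r}.$$
Take $\ell(n):=\lceil C'n^{1/(1+\kappa)}\rceil$ with $C'$ large. At gaps $g\ge\ell(n)$ we may use $r=\ell(n)/(n+\ell(n))$. Then $1-r=1/p(n)$ and $1+r\le p(n)$, which gives the weak forms.

For the output of a memoryless channel, disjoint blocks are conditionally independent given the input. Replace $f$ and $\tilde f$ by their conditional expectations given the input. By Jensen's inequality, for $p\ge1$ this does not increase $\|\cdot\|_p$ and does not decrease $\|\cdot\|_{1/p}$. $\Box$

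## Appendix C. A sequence satisfying (12)

Let $s_0(L):=\#\{i\ge1:\log(1/a(10i))\le L/2\}$, which may be infinite. By (6) and the monotonicity of $a$, $\sum_Ls_0(L)/L^2=\infty$. Any integer sequence $s\le s_0$ has the last property in (12).

For each fixed $j$, the series $\sum_L\min(s_0(L),\lfloor L/j\rfloor)/L^2$ also diverges. This is clear if $s_0(L)\le L/j$ eventually. Otherwise there are arbitrarily large $L$ with $s_0(L)>L/j$, and for these the terms in $[L,2L]$ contribute at least $1/(8j)$.

Partition the positive integers into consecutive finite intervals $I_1,I_2,\dots$ such that the $j$-th series sums to at least one over $I_j$. Let $s$ be the running maximum of the sequence that equals $\min(s_0(L),\lfloor L/j\rfloor)$ on $I_j$. Then $s$ is nondecreasing, $s\le s_0$, $s(L)=o(L)$, and $\sum_Ls(L)/L^2=\infty$. $\Box$
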